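# Generative Modeling with Corrugated Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

An Optimal Transport (OT) map can generate data in $\mathbb R^D$ from noise in $\mathbb R^H$, $H<D$, once the noise is placed in the data space by an embedding $Q$. The existing error analysis of this model assumes that the OT map exists and that the learned potential is strongly convex. We ask whether the choice of $Q$ alone, made before seeing the data, can replace both assumptions. It can, even for $H=1$. After an arbitrarily small corrugation of any linear embedding, every distribution on a given compact set has a unique OT map. Moreover, a power of the duality gaps bounds the $L^1$ error of every approximate solution. Over embeddings of class $C^{1,\alpha}$, the supremum of the possible powers is exactly

$$\frac{(1-\alpha)H}{(1+\alpha)D+(1-\alpha)H}.$$

Over Lipschitz embeddings it is $H/(D+H)$. The main tool is an estimate for gradients of convex functions along a fixed surface of arbitrary codimension.

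## 1 Introduction

Rout, Korotin & Burnaev (2022) train a generator $G:\mathbb R^H\to\mathbb R^D$ to be the OT map for the **$Q$-embedded quadratic cost** $\frac12|Q(x)-y|^2$. They solve a saddle point problem for $G$ and a potential $\psi$, with $Q$ a linear upscaling of the noise. Their Theorem 4.3 bounds the error of $G$ by the duality gaps, provided that the OT plan is unique and deterministic and that $\psi$ is strongly convex. They point out that these assumptions can fail, and that exact solutions need not be OT maps.

The embedded noise lies on a thin set, which suggests that these difficulties are unavoidable. For linear $Q$, the correlation $\langle Q(x),y\rangle$ ignores $D-H$ directions of $y$. However, $Q$ is chosen by the user. **Can one embedding make the duality gaps control the error for all data distributions, and how good can this control be?**

**Our contributions are:**

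1. For all $1\le H<D$, we construct $H$-dimensional graphs along which the gradient of every Lipschitz convex function is Hölder continuous on average (§4.2). They yield existence, uniqueness and error bounds with no regularity of the data and no convexity of the potential (§4.3).
2. We prove that no embedding of the same smoothness does better (§4.4). This determines the optimal exponent for every pair of dimensions (§4.1).

**Notations.** Throughout, $1\le H<D$, $m=D-H$ and $\mu=\mathcal N(0,I_H)$. The data space $\mathcal Y\subset\mathbb R^D$ is compact and convex with nonempty interior, e.g., a cube of pixel values. The data distribution $\nu$ is a probability measure on $\mathcal Y$. We write $|\cdot|$ for Euclidean and operator norms and $B(z,r)$ for open balls. For a convex $\varphi:\mathbb R^D\to\mathbb R$, the oscillation of its gradient is

$$\omega_\varphi(z,r)=\operatorname{diam}\bigcup_{z'\in B(z,r)}\partial\varphi(z').$$

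Positive constants $c,C$ may change from line to line.

## 2 Background on Optimal Transport

**Embeddings.** An *embedding* is an injective, locally Lipschitz map $Q:\mathbb R^H\to\mathbb R^D$ with $\int|Q|^2d\mu<\infty$. Let $\mathcal Q_0$ be the set of all embeddings. For $0<\alpha\le1$, let $\mathcal Q_\alpha$ consist of those with a locally $\alpha$-Hölder derivative.

**Plans and maps.** An *OT plan* is a coupling of $\mu$ and $\nu$ that minimizes the $Q$-embedded cost. Equivalently, it maximizes $\int\langle Q(x),y\rangle d\pi$. We denote the maximum by $V(\nu)$. We call $G^*$ an *OT map* if $[\mathrm{id},G^*]_\#\mu$ is an OT plan.

**Duality.** A *generator* is a Borel map $G:\mathbb R^H\to\mathcal Y$. A *potential* is a Borel function $\psi:\mathcal Y\to\mathbb R\cup\{+\infty\}$ that is bounded below and $\nu$-integrable. Its conjugate $\overline\psi(z)=\sup_{y\in\mathcal Y}\{\langle z,y\rangle-\psi(y)\}$ is finite and convex, with Lipschitz constant at most $\max_{\mathcal Y}|y|$. The saddle point objective is

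$$\mathcal L(\psi,G)=\int\big\{\langle Q(x),G(x)\rangle-\psi(G(x))\big\}\,d\mu(x)+\int\psi\,d\nu .$$

Pointwise maximization gives $\sup_G\mathcal L(\psi,G)=\int\overline\psi\circ Q\,d\mu+\int\psi\,d\nu$. By Kantorovich duality, $\inf_\psi\sup_G\mathcal L=V(\nu)$, and both an OT plan $\pi^*$ and an optimal potential $\psi^*$ exist (Villani, 2008, Theorem 5.10).

**Duality gaps.** The inner and outer gaps of a pair $(\hat\psi,\hat G)$ are

$$\epsilon_1=\sup_G\mathcal L(\hat\psi,G)-\mathcal L(\hat\psi,\hat G),\qquad \epsilon_2=\sup_G\mathcal L(\hat\psi,G)-V(\nu).$$

Put $\mathcal E_\psi(x,y)=\overline\psi(Q(x))+\psi(y)-\langle Q(x),y\rangle\ge0$. Then, for every OT plan $\pi^*$,

$$\epsilon_1=\int\mathcal E_{\hat\psi}(x,\hat G(x))\,d\mu(x),\qquad \epsilon_2=\int\mathcal E_{\hat\psi}\,d\pi^*. \tag{1}$$

## 3 Optimal Transport from Low-Dimensional Sources

**Existence and spurious solutions.** For the quadratic cost, the OT plan is unique and deterministic for all targets exactly when the source gives no mass to hypersurfaces that are graphs of differences of convex functions (Gigli, 2011, building on Zajíček, 1979). Surfaces of class $C^{1,\alpha}$ that fail to be $C^2$-rectifiable are classical (Kohn, 1977; Anzellotti & Serapioni, 1994). These results indicate that roughness can compensate for missing dimensions, but they give no rates.

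In generative modeling, Choi et al. (2025) exclude spurious solutions when the source gives no mass to sets of dimension at most $D-1$. They enforce this by adding full-dimensional noise. For sources on smooth manifolds, Chu et al. (2026) show that the objective determines the tangential part of the map, while the normal part can remain undetermined.

**Error bounds.** Makkuva et al. (2020) and Rout et al. (2022) assume a strongly convex potential. Recent works replace such assumptions by estimates of the average of $\omega_\varphi$, following Carlier et al. (2024). Cazelles et al. (2026) and Ruan (2026) obtain rates for sources with densities. Ford (2026) allows singular sources $\rho$ with $\rho(B(z,r))\le Cr^{D-1+\eta}$ for some $\eta>0$. All these rates require a source of dimension greater than $D-1$, so they do not apply to $Q_\#\mu$ for any embedding $Q$.

## 4 Embeddings that Work for All Data

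### 4.1 The Optimal Error Exponent

We call $\theta>0$ an **error exponent** of $Q$ if there is a constant $C$ with the following property. For every $\nu$ on $\mathcal Y$, the OT plan is unique and is induced by a map $G^*$, and every pair $(\hat\psi,\hat G)$ satisfies

$$\int|\hat G(x)-G^*(x)|\,d\mu(x)\le C(\epsilon_1+\epsilon_2)^\theta. \tag{2}$$

For $0\le\alpha\le1$, define

$$\theta_\alpha=\frac{(1-\alpha)H}{(1+\alpha)D+(1-\alpha)H}.$$

**Theorem 4.1.** *For $0\le\alpha<1$, the supremum of the error exponents of embeddings in $\mathcal Q_\alpha$ equals $\theta_\alpha$. No embedding in $\mathcal Q_1$ has an error exponent.*

The theorem follows from Theorems 4.4 and 4.6 below. For $\alpha=0$ we also use that $\mathcal Q_{\alpha'}\subset\mathcal Q_0$ and that $\theta_{\alpha'}\to\theta_0$ as $\alpha'\downarrow0$.

For example, $\theta_0=1/3$ for a curve in the plane. With the $192$-dimensional noise of Rout et al. (2022), $\theta_0=1/17$ for $32\times32$ color images and $\theta_0=1/65$ for $64\times64$ color images.

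### 4.2 Convex Functions along a Corrugated Graph

We use graphs $x\mapsto(x,F(x))$. A convex function can have a crease along the whole of a flat graph. The following pattern forces its gradient to have small oscillation along the graph at one prescribed scale.

**Lemma 4.2.** *For every $\delta>0$ there are arbitrarily small $\sigma$ with $1/\sigma\in\mathbb N$ for which the following holds, with $\Lambda=\log^2(1/\sigma)$. There is a smooth $\mathbb Z^H$-periodic map $g:\mathbb R^H\to[0,2]^m$ such that $|\nabla g|\le\Lambda$, $|\nabla^2g|\le\Lambda/\sigma$, and every Lipschitz convex $\varphi$ satisfies*

$$\int_{[0,1]^H}\omega_\varphi\big((x,g(x)),\Lambda^2\sigma\big)\,dx\le\sigma^{H/D-\delta}\operatorname{Lip}(\varphi).$$

The proof is in Appendix A.2. It repeatedly folds the graph into many nearly parallel sheets. The derivative of a convex function is monotone along each line, so the sheets must share a bounded total jump. We follow this effect in a moving affine frame, in which each round of folding loses only a dimensional constant.

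Repeating the pattern in a Weierstrass series gives an estimate at all scales.

**Theorem 4.3.** *Let $0<\alpha<1$ and $0<\kappa<\frac{1-\alpha}{1+\alpha}\cdot\frac HD$. There are a $\mathbb Z^H$-periodic $F\in C^{1,\alpha}(\mathbb R^H,\mathbb R^m)$ and a constant $C$ such that, for every Lipschitz convex $\varphi$ and every $r>0$,*

$$\int_{[0,1]^H}\omega_\varphi\big((x,F(x)),r\big)\,dx\le C\operatorname{Lip}(\varphi)\,r^\kappa. \tag{3}$$

The proof is in Appendix A.3.

**Relation to previous works.** Ford (2026, Theorem 2.2) obtains an estimate of type (3) from an upper bound on the mass of balls. Such a bound cannot suffice here, since it does not distinguish our graph from a flat one. Adding corrugations at increasing frequencies is an idea of Nash (1954) and Kuiper (1955), and sums of sawtooth waves are familiar from Takagi's function.

### 4.3 Error Analysis

**Theorem 4.4.** *Let $\alpha,\kappa,F$ be as in Theorem 4.3, and let $A$ be any invertible $D\times D$ matrix. Then $Q(x)=A(x,F(x))$ belongs to $\mathcal Q_\alpha$ and has the error exponent $\theta=\kappa/(1+\kappa)$. Every $\theta\in(0,\theta_\alpha)$ arises in this way.*

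Given an injective linear map $Q_0$, take $A=[\,Q_0,\ tQ_0^\perp\,]$, where $t>0$ and the columns of $Q_0^\perp$ form a basis of the orthogonal complement of its range. Then

$$Q=Q_0+tQ_0^\perp F$$

is an arbitrarily small $C^{1,\alpha}$ perturbation of $Q_0$. For this embedding, every pair with zero gaps has $\hat G=G^*$ almost everywhere, so there are no spurious solutions.

Since $\mathcal Y$ is bounded, (2) also bounds $\int|\hat G-G^*|^2d\mu$. It therefore controls the squared Wasserstein-2 distance and the FID in the same way as in Rout et al. (2022, Theorem 4.3).

**Corollary 4.5.** *For $Q$ as in Theorem 4.4, the OT maps $G^*_\nu$ satisfy*

$$\|G^*_\nu-G^*_{\nu'}\|_{L^1(\mu)}\le C\,\mathbb W_2(\nu,\nu')^\theta,\qquad \|G^*_\nu(\cdot+u)-G^*_\nu\|_{L^1(\mu)}\le C|u|^\kappa$$

*for all $\nu,\nu'$ on $\mathcal Y$ and all $u\in\mathbb R^H$. Here $\mathbb W_2$ is the Wasserstein-2 distance.*

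Both statements are proved in Appendix A.4. By taking $\alpha$ small, we can make $\kappa$ arbitrarily close to $H/D$. No map pushing $\mu$ to a density, optimal or not, satisfies the second inequality with an exponent above $H/D$ (Appendix A.5, Step 2). In this sense, requiring a generator to be an OT map costs an arbitrarily small amount of regularity.

**Relation to previous works.** The passage from an oscillation estimate to error and stability bounds is known; see Cazelles et al. (2026), Ford (2026, Lemmas 2.4 and 2.5) and Ruan (2026, Theorem 1). The last two also credit work of Mérigot. The new input is (3).

### 4.4 Limits of Smooth Embeddings

The converse holds for each target with a density, even when the potential is exactly optimal.

**Theorem 4.6.** *Let $Q\in\mathcal Q_\alpha$ and let $\nu$ be absolutely continuous.*

1. *Suppose that $0\le\alpha<1$, that $G^*$ is an OT map, and that $\psi^*$ is an optimal potential. If (2) holds with some $C$ for $\hat\psi=\psi^*$ and all $\hat G$, then $\theta\le\theta_\alpha$.*
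2. *If $\alpha=1$, there is no OT map.*

The proof is in Appendix A.5. Testing (2) on translates of $G^*$ forces $G^*$ to be regular, with an additional gain in the tangential directions. If $\theta>\theta_\alpha$, the map is too regular to produce a density.

**Relation to previous works.** Part 2 is the expected behavior for smooth costs, where transport from the higher dimension collapses fibers of dimension $D-H$ (McCann & Pass, 2020; Nenna & Pass, 2022). We include a short proof for completeness. The sharpness results of Ford (2026) and Ruan (2026) exhibit a bad source within a class. Part 1 is an obstruction for every source in the class.

## 5 Conclusion

A suitable embedding makes the saddle point problem identify the OT map for all bounded data, in any latent dimension. The latent dimension and the smoothness of the embedding determine the best rate $\theta_\alpha$.

**Limitations.** We do not decide whether the supremum $\theta_\alpha$ is attained. Sharpness is proved for the $L^1$ error; for the squared $L^2$ error, our results place the optimal exponent in $[\theta_\alpha,2\theta_\alpha]$. Better rates may hold for low-dimensional data. The frequencies and constants in the construction are very large, and we make no claim about its performance in training.

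## A Proofs

### A.1 Elementary Facts

For a compact convex set $P=-P$, write

$$\Delta_v\varphi(z)=\varphi(z+v)+\varphi(z-v)-2\varphi(z),\qquad h_\varphi(z,P)=\max_{v\in P}\Delta_v\varphi(z).$$

These quantities are preserved by affine changes of coordinates and by adding an affine function to $\varphi$. The *box generated by* $v_1,\dots,v_J$ is $\sum_j[-v_j,v_j]$. In (E1) and (E2), $\varphi$ is convex.

**(E1)** If $P$ lies in a box generated by at most $J$ vectors $v_j$, then $h_\varphi(z,P)\le\sum_j\Delta_{Jv_j}\varphi(z)$.

Indeed, $v\mapsto\Delta_v\varphi(z)$ is convex, even and nonnegative, and $P\subset\operatorname{conv}\{\pm Jv_j\}$.

**(E2)** Let $P$ be the unit ball of a norm, $K>1$ and $y\in\partial\varphi(z)$. On $z+(K-1)P$, the function $\varphi-\langle y,\cdot\rangle$ is $h_\varphi(z,KP)$-Lipschitz for that norm.

Indeed, $0\le\varphi(z+v)-\varphi(z)-\langle y,v\rangle\le\Delta_v\varphi(z)$. It remains to prolong a given segment by one unit and compare slopes. In particular,

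$$\omega_\varphi(z,r)\le\tfrac2r\,h_\varphi\big(z,\overline B(0,2r)\big).$$

**(E3)** If $\phi$ is Lipschitz on $[-\tau,a+\tau]$, then $\int_0^a\Delta_\tau\phi\le2\tau^2\operatorname{Lip}(\phi)$.

Indeed, with $d(t)=\phi(t)-\phi(t-\tau)$, the integral equals $\int_a^{a+\tau}d-\int_0^\tau d$.

**(E4)** Let $\phi$ be convex and Lipschitz on an interval containing the nonoverlapping intervals $[t_j-\tau,t_j+\tau]$. Then $\sum_j\Delta_\tau\phi(t_j)\le2\tau\operatorname{Lip}(\phi)$, by monotonicity of slopes.

We also use that a Lipschitz convex function on a convex set has a convex extension to $\mathbb R^D$ with the same Lipschitz constant. From now on **$K=D+3$**. We denote the standard basis of $\mathbb R^H\times\mathbb R^m$ by $e_i$ $(0\le i<H)$ and $e'_k$ $(0\le k<m)$.

### A.2 Proof of Lemma 4.2

**Step 1: construction.** Let $p=\min(H,m)$ and $K'=2DK$. For an even integer $N\ge2K'$, to be chosen later, put

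$$M=N^{Hm},\qquad L=N^{p(D+H)},\qquad\lambda=N^{2pD}.$$

Direct calculation, using $Hm=p\max(H,m)$, gives

$$LM^{p/H}=L^2M^{-2p/m}=\lambda,\qquad L^2=\lambda^{1+H/D},\qquad L\ge NM,\qquad L\ge M^2\ \text{ if } m\le2H. \tag{4}$$

In round $n\ge0$, the *active pairs* are

$$(i,k)=(j\bmod H,\ j\bmod m),\qquad np\le j<(n+1)p.$$

An index $i$ or $k$ is *active* if it occurs in an active pair. No $i$ and no $k$ occurs twice in a round. Starting from $\ell_{i,0}=b_{k,0}=1$, set

$$\ell_{i,n+1}=\begin{cases}\ell_{i,n}/(LM),&i\text{ active in round }n,\\ \ell_{i,n}/L,&\text{otherwise,}\end{cases}\qquad b_{k,n+1}=\begin{cases}b_{k,n}M^2/L^2,&k\text{ active in round }n,\\ b_{k,n}/L^2,&\text{otherwise.}\end{cases}$$

In the first $n$ rounds, $i$ is active $np/H$ times and $k$ is active $np/m$ times, each up to an error of at most one. By (4), all the numbers $\lambda^n\ell_{i,n}$ and $\lambda^nb_{k,n}$ lie in $[M^{-2},M^2]$.

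Define $f_0=0$ and

$$f_{n+1}(x)=f_n(x)+\sum_{(i,k)\text{ active in round }n}b_{k,n}\operatorname{dist}\big(Mx_i/\ell_{i,n},\,2\mathbb Z\big)\,e'_k.$$

The map $f_n$ is $\mathbb Z^H$-periodic, and $\operatorname{Lip}(f_n)\le C_Nn$. Its values lie in $[0,2]^m$, since $b_{k,n+1}\le b_{k,n}/4$. Let $Z_n(x)=(x,f_n(x))$. The rectangular grids with side lengths $(\ell_{i,n})_i$ are nested, and $Z_n$ is affine on each cell of the $n$-th grid. We ignore cell boundaries below.

**Step 2: the moving frame.** Put

$$u_{i,n}=\ell_{i,n}\,\partial_iZ_n,\qquad v_{k,n}=b_{k,n}e'_k,\qquad w_{i,n+1}=ML^{-2}u_{i,n}\quad(i\text{ active in round }n).$$

If $i$ is inactive in round $n$, then $u_{i,n+1}=u_{i,n}/L$. If $(i,k)$ is active, then

$$u_{i,n+1}=\frac1L\Big(\frac{u_{i,n}}M\pm v_{k,n}\Big),\qquad\text{and hence}\qquad\pm v_{k,n+1}=\frac{M^2}L\,u_{i,n+1}-w_{i,n+1}. \tag{5}$$

The vectors $u_{i,n},v_{k,n}$ form a basis of $\mathbb R^D$. For each pair $(i,k)$ active in round $n-1$, replace $v_{k,n}$ by $w_{i,n}$; for $n=0$, replace nothing. By (5), the result is again a basis. Let $P_n(x)$ be the box it generates.

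We claim that, with $C_0$ **depending only on $D$**, every convex $\varphi$ satisfies

$$\int_{[0,1]^H}h_\varphi(Z_{n+1},KP_{n+1})\,dx\le C_0L^{-2}\int_{[0,1]^H}h_\varphi(Z_n,KP_n)\,dx. \tag{6}$$

**Step 3: proof of (6).** Fix a cell $I$ of the $n$-th grid and a point $x_0\in I$. The box $P_n$ is constant on $I$. Let $\|\cdot\|$ be the norm with unit ball $P_n$, and let $h=h_\varphi(Z_n(x_0),KP_n)$.

If $k$ was active in round $n-1$, then (5) gives $\|v_{k,n}\|=\max(1,M^2/L)$. Otherwise $\|v_{k,n}\|=1$. Call $k$ *delayed* if it was active in round $n-1$ and $m>2H$. By (4), $\|v_{k,n}\|=1$ whenever $k$ is not delayed.

A delayed index is inactive in round $n$, because $2p=2H$ consecutive integers are distinct modulo $m$. Consequently,

$$\|Z_{n+1}(x)-Z_n(x_0)\|\le1+p\le D\qquad(x\in I).$$

By (E2), after subtracting a linear function we may assume that $\varphi$ is $h$-Lipschitz for $\|\cdot\|$ on $Z_n(x_0)+(D+2)P_n$.

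We now bound the average over $x\in I$ of $\Delta_{K'v}\varphi(Z_{n+1}(x))$ for three types of vectors $v$. In each case $\|K'v\|\le1$, so all evaluations stay in this region.

(a) *The vector $v=u_{i,n+1}(x)$.* Fix the coordinates other than $x_i$, and split the $i$-th side of $I$ into intervals of length $L\ell_{i,n+1}$. On each of them, $Z_{n+1}$ is affine with displacement $Lu_{i,n+1}$, whose norm is at most $2$. By (E3) with $a=1$ and $\tau=K'/L$, the average is at most $4K'^2L^{-2}h$.

(b) *The vector $v=w_{i,n+1}$, for $i$ active in round $n$.* Increasing $x_i$ by $2\ell_{i,n}/M$ inside $I$ leaves $f_{n+1}-f_n$ unchanged, so it moves $Z_{n+1}$ by $2u_{i,n}/M$. The cell is partitioned into such progressions, each with $M/2$ points. Apply (E4) on the corresponding line of direction $u_{i,n}$, with $\tau=K'M/L^2\le1/M$. The average is at most $(2/M)\cdot2\tau h=4K'L^{-2}h$.

(c) *Any vector with $\|v\|\le L^{-2}$.* The Lipschitz bound gives $2K'L^{-2}h$.

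The generators of $P_{n+1}$ are the vectors in (a) and (b), together with $v_{k,n+1}=L^{-2}v_{k,n}$ for $k$ inactive in round $n$. The latter are of type (c) unless $k$ is delayed.

Suppose that $k$ is delayed, and let $i$ be its partner in round $n-1$. Since $p=H$, the index $i$ is also active in round $n$. Applying (5) to round $n-1$, we obtain

$$\pm v_{k,n+1}=L^{-2}\Big(\frac{M^2}Lu_{i,n}-w_{i,n}\Big)=\frac ML\,w_{i,n+1}-L^{-2}w_{i,n}.$$

Here $M/L\le1$, and the last vector is of type (c). Thus $P_{n+1}$ lies in a box generated by at most $2D$ vectors of the three types.

By (E1), the average of $h_\varphi(Z_{n+1},KP_{n+1})$ over $I$ is at most $C_0L^{-2}h$. Averaging over $x_0\in I$ and summing over the cells proves (6).

**Step 4: return to Euclidean balls.** Fix $N$ so large that $C_0\le\lambda^{\delta/2}$. In the norm of $P_n(x)$ we have $\|e'_k\|\le M^2/b_{k,n}\le C_N\lambda^n$. Since $e_i=u_{i,n}/\ell_{i,n}-(0,\partial_if_n)$, we also have $\|e_i\|\le C_Nn\lambda^n$ for $n\ge1$.

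Hence, with $r_n=\lambda^{-n}n^{-2}$, the box $P_n(x)$ contains $\overline B(0,4r_n)$ for all large $n$, uniformly in $x$. Iterating (6) and using (E2) and (4), we get

$$\int_{[0,1]^H}\omega_\varphi(Z_n,2r_n)\,dx\le\frac C{r_n}(C_0L^{-2})^n\operatorname{Lip}(\varphi)\le Cn^2\lambda^{-n(H/D-\delta/2)}\operatorname{Lip}(\varphi). \tag{7}$$

Take $\sigma=\lambda^{-n}n^{-7}$, so that $\Lambda$ is of order $n^2$. Let $g$ be a standard mollification of $f_n$ at scale $\sigma$. Then

$$|g-f_n|\le C_Nn\sigma,\qquad|\nabla g|\le C_Nn,\qquad|\nabla^2g|\le C_Nn/\sigma.$$

For large $n$, the required derivative bounds hold, and $B((x,g(x)),\Lambda^2\sigma)\subset B(Z_n(x),2r_n)$. Moreover, the right side of (7) is then at most $\sigma^{H/D-\delta}\operatorname{Lip}(\varphi)$. ∎

### A.3 Proof of Theorem 4.3

Put $s=1+\alpha$ and $\gamma=s\kappa$. Choose $\delta>0$ with $\gamma<(1-\alpha)(H/D-\delta)$. Take $\sigma,\Lambda,g$ from Lemma 4.2, with $\sigma$ small, and define

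$$T=\big\lceil(\Lambda/\sigma)^{1/(1-\alpha)}\big\rceil,\qquad F_n(x)=\sum_{j=0}^{n-1}T^{-sj}g(T^jx),\qquad F=\lim_{n\to\infty}F_n.$$

We have $T\ge1/\sigma$ and $T^{1-\alpha}\ge\Lambda/\sigma\ge3$. Summing geometric series gives

$$|F-F_n|_\infty\le3T^{-sn},\qquad\sup_{n,x}|\nabla F_n(x)|<\infty,\qquad|\nabla^2F_n|\le2T^{(1-\alpha)n}, \tag{8}$$

where $|\cdot|_\infty$ is the maximum norm of a vector. The map $F$ is periodic. It is of class $C^{1,\alpha}$ because $\sum_jT^{-\alpha j}\min(1,T^jt)\le C_{T,\alpha}t^\alpha$.

Let $W_n(x)=(x,F_n(x))$. Let $S_n(x)$ be the box generated by the vectors $T^{-n}\partial_iW_n(x)$ and $T^{-sn}e'_k$. We claim that

$$\mathcal H_n:=\int_{[0,1]^H}h_\varphi(W_n,KS_n)\,dx\qquad\text{satisfies}\qquad\mathcal H_{n+1}\le C_1T^{-s}\sigma^{H/D-\delta}\,\mathcal H_n. \tag{9}$$

The constant $C_1$, and all constants in Steps 1–3, depend only on $D$.

**Step 1: normalization.** Fix a cube $I=a+T^{-n}[0,1]^H$ with $a\in T^{-n}\mathbb Z^H$, and a point $x_0\in I$. Introduce affine coordinates $(\xi,\zeta)$ for the point $(x,y)\in\mathbb R^H\times\mathbb R^m$ by

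$$x=a+T^{-n}\xi,\qquad y=F_n(x_0)+\nabla F_n(x_0)(x-x_0)+T^{-sn}\zeta.$$

Then $W_n(x_0)$ becomes $(\xi_0,0)$, the box $S_n(x_0)$ becomes $[-1,1]^D$, and $W_{n+1}$ becomes

$$W(\xi)=\big(\xi,\ q(\xi)+g(\xi)\big),\qquad q(\xi_0)=0,\quad\nabla q(\xi_0)=0,\quad|\nabla^2q|\le2.$$

The last bound follows from (8). The box $S_{n+1}$ is now generated by the vectors $T^{-1}\partial_iW$ and $T^{-s}e'_k$.

For $\xi\in[0,1]^H$ we have $|W(\xi)-(\xi_0,0)|_\infty\le H+2\le K-2$. Let $h=h_\varphi(W_n(x_0),KS_n(x_0))$. By (E2), after subtracting a linear function, $\varphi$ is $h$-Lipschitz on a cube containing the $1$-neighborhood of $W([0,1]^H)$.

For small $\sigma$, the quantity $h_\varphi(W,KS_{n+1})$ involves only this neighborhood. By extension and scaling, it therefore suffices to prove that every $1$-Lipschitz convex $\varphi$ satisfies

$$\int_{[0,1]^H}h_\varphi(W,KS_{n+1})\,d\xi\le C_1T^{-s}\sigma^{H/D-\delta}. \tag{10}$$

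Averaging over $x_0$ and summing over $I$ then gives (9).

**Step 2: removing $q$.** For $z=(\xi,\zeta)$, put

$$\Psi(z)=(\xi,\zeta+q(\xi)),\qquad\tilde\varphi(z)=\varphi(\Psi(z))+|\xi|^2.$$

If $y\in\partial\varphi(\Psi(z))$, then $|y|\le1$. Taylor's formula and $|\nabla^2q|\le2$ give

$$\tilde\varphi(z')\ge\tilde\varphi(z)+\big\langle\nabla\Psi(z)^\top y+(2\xi,0),\ z'-z\big\rangle\qquad\text{for all }z'.$$

Thus $\tilde\varphi$ is convex, and $\nabla\Psi(z)^\top y+(2\xi,0)\in\partial\tilde\varphi(z)$.

On the strip $\xi\in[-1,2]^H$, the maps $\tilde\varphi$ and $\Psi^{\pm1}$ are $C$-Lipschitz. The matrices $(\nabla\Psi)^{\pm1}$ are bounded by $C$ and $C$-Lipschitz there. Solving for $y$, we find

$$\omega_\varphi\big(W(\xi),c\Lambda^2\sigma\big)\le C\,\omega_{\tilde\varphi}\big((\xi,g(\xi)),\Lambda^2\sigma\big)+C\Lambda^2\sigma.$$

Apply Lemma 4.2 to a Lipschitz convex extension of $\tilde\varphi$ from the strip. For small $\sigma$ this yields

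$$\int_{[0,1]^H}\omega_\varphi\big(W(\xi),c\Lambda^2\sigma\big)\,d\xi\le C\sigma^{H/D-\delta}. \tag{11}$$

**Step 3: passing to the smaller boxes.** Split $[0,1]^H$ into cubes $I'$ of side $\sigma$. Fix one of them and a point $\xi_1\in I'$, and put $\omega=\omega_\varphi(W(\xi_1),c\Lambda^2\sigma)$. After subtracting a linear function, $\varphi$ is $\omega$-Lipschitz on $B(W(\xi_1),c\Lambda^2\sigma)$.

We have $|\nabla W|\le C\Lambda$, $|\nabla^2W|\le C\Lambda/\sigma$ and $1/T\le\sigma$. All points used below are therefore within $C\Lambda\sigma$ of $W(\xi_1)$. For small $\sigma$, they lie in this ball.

In the vertical directions, $\Delta_{DKT^{-s}e'_k}\varphi(W(\xi))\le CT^{-s}\omega$ for $\xi\in I'$. In the tangential directions, with $\tau=DK/T$, Taylor's formula gives

$$\Delta_{\tau\partial_iW(\xi)}\varphi(W(\xi))\le\Delta_{\tau e_i}(\varphi\circ W)(\xi)+C\omega\tau^2\Lambda/\sigma.$$

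By (E3) with $a=\sigma$, the average over $I'$ of the first term on the right is also at most $C\omega\tau^2\Lambda/\sigma$. Moreover,

$$\tau^2\Lambda/\sigma\le CT^{-2}T^{1-\alpha}=CT^{-s}.$$

By (E1), the average of $h_\varphi(W,KS_{n+1})$ over $I'$ is at most $CT^{-s}\omega$. Average over $\xi_1\in I'$, sum over $I'$, and use (11). This proves (10), and hence (9).

**Step 4: conclusion.** As $\sigma\to0$, we have $\sigma=T^{-(1-\alpha)+o(1)}$. We can therefore fix $\sigma$ so small that $C_1\sigma^{H/D-\delta}\le T^{-\gamma}$. Then

$$\mathcal H_n\le CT^{-(s+\gamma)n}\operatorname{Lip}(\varphi).$$

From here on, constants may depend on $F$. By (8), $S_n(x)\supset B(0,cT^{-sn})$ and $(x,F(x))\in W_n(x)+3S_n(x)$. Since $K-1\ge4$, (E2) gives

$$\omega_\varphi\big((x,F(x)),cT^{-sn}\big)\le CT^{sn}h_\varphi\big(W_n(x),KS_n(x)\big).$$

Integration proves (3) for $r=cT^{-sn}$, $n\ge0$. The other radii follow from monotonicity in $r$ and from $\omega_\varphi\le2\operatorname{Lip}(\varphi)$. ∎

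### A.4 Proof of Theorem 4.4 and Corollary 4.5

The map $Q$ is injective, globally Lipschitz and of class $C^{1,\alpha}$, so $Q\in\mathcal Q_\alpha$. By periodicity, (3) holds on every cube $j+[0,1]^H$, $j\in\mathbb Z^H$, with the same constant. The maxima of the Gaussian density over these cubes are summable. Applying (3) to $\varphi\circ A$, we obtain

$$\int\omega_\varphi(Q(x),r)\,d\mu(x)\le C\operatorname{Lip}(\varphi)\,r^\kappa. \tag{12}$$

Let $\psi$ be a potential, $\varphi=\overline\psi$ and $z=Q(x)$. For distinct $y,y'\in\mathcal Y$, put $v=r(y-y')/|y-y'|$. By the definition of the conjugate,

$$\varphi(z+v)\ge\varphi(z)+\langle v,y\rangle-\mathcal E_\psi(x,y),\qquad\varphi(z-v)\ge\varphi(z)-\langle v,y'\rangle-\mathcal E_\psi(x,y').$$

The subgradient inequalities at $z\pm v$ give $\Delta_v\varphi(z)\le r\,\omega_\varphi(z,2r)$. Therefore

$$|y-y'|\le\omega_\varphi(Q(x),2r)+\frac{\mathcal E_\psi(x,y)+\mathcal E_\psi(x,y')}r.$$

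Take expectations, use (12), and optimize over $r$. For any random triple $(X,Y,Y')$ with $X\sim\mu$ and $Y,Y'\in\mathcal Y$, we get

$$\mathbb E|Y-Y'|\le C\big(\mathbb E\,\mathcal E_\psi(X,Y)+\mathbb E\,\mathcal E_\psi(X,Y')\big)^\theta,\qquad\theta=\frac\kappa{1+\kappa}. \tag{13}$$

The constant does not depend on $\nu$ or $\psi$.

**Existence and uniqueness.** Let $(X,Y)$ and $(X,Y')$ be distributed according to any two OT plans, with $Y,Y'$ conditionally independent given $X$. For $\psi=\psi^*$, the right side of (13) vanishes by (1). Hence $Y=Y'$ almost surely. By conditional independence, the two conditional laws are the same Dirac mass, which defines $G^*(X)$.

**The error bound.** Take $\psi=\hat\psi$, $Y=\hat G(X)$ and $Y'=G^*(X)$ in (13). By (1), this is (2). As $\kappa$ runs over its allowed range, $\theta$ runs over $(0,\theta_\alpha)$. This proves Theorem 4.4.

**Stability in the data.** Write $d=\mathbb W_2(\nu,\nu')$. Let $Y'=G^*_{\nu'}(X)$, and use gluing to find $Y\sim\nu$ with $\mathbb E|Y-Y'|^2=d^2$. Then

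$$V(\nu)\ge\mathbb E\langle Q(X),Y\rangle\ge V(\nu')-\|Q\|_{L^2(\mu)}d.$$

By symmetry, $V(\nu')\ge V(\nu)-\|Q\|_{L^2(\mu)}d$. If $\psi$ is optimal for $\nu$, it follows that

$$\mathbb E\,\mathcal E_\psi(X,Y)=V(\nu)-\mathbb E\langle Q(X),Y\rangle\le2\|Q\|_{L^2(\mu)}d.$$

Now (13) gives $\mathbb E|Y-G^*_\nu(X)|\le Cd^\theta$. Adding $\mathbb E|Y-Y'|\le d\le Cd^\theta$ proves the first inequality of the corollary.

**Regularity.** For almost every $x$ we have $\mathcal E_{\psi^*}(x,G^*_\nu(x))=0$, and so $G^*_\nu(x)\in\partial\overline{\psi^*}(Q(x))$. The second inequality follows from (12) with $r=2\operatorname{Lip}(Q)|u|$. ∎

### A.5 Proof of Theorem 4.6

Let $G$ be an OT map and write $\mathcal E=\mathcal E_{\psi^*}$. By (1), $\mathcal E(x,G(x))=0$ outside a Lebesgue null set. For $x,x'$ outside this set,

$$\Gamma(x,x'):=\langle Q(x)-Q(x'),G(x)-G(x')\rangle=\mathcal E(x,G(x'))+\mathcal E(x',G(x)). \tag{14}$$

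**Part 1.** Suppose that (2) holds with $\theta>\theta_\alpha$. Its left side is bounded, so we may decrease $\theta$. Put $s=1+\alpha$ and $\gamma=s\theta/(1-\theta)$. Taking $\theta$ close to $\theta_\alpha$, we may assume

$$(1-\alpha)H/D<\gamma<1-\alpha.$$

Then $s/(1-\theta)=s+\gamma<2$ and $\theta(s+\gamma)=\gamma$.

**Step 1: the error bound forces regularity.** We show that, for every cube $U$ and all $|u|\le1$,

$$\int_U|G(x+u)-G(x)|\,dx\le C_U|u|^\gamma,\qquad\int_U\Gamma(x,x+u)\,dx\le C_U|u|^{s+\gamma}. \tag{15}$$

Let $0\le w\le1$ be a Borel weight supported in a fixed ball. On this ball, $\mu$ is comparable to Lebesgue measure. Apply (2) to the generator equal to $G(\cdot+u)$ on $\{w>t\}$ and to $G$ elsewhere. Integrate over $t\in(0,1)$ and use (1), (14) and Jensen's inequality. The result is

$$\int w(x)\,|G(x+u)-G(x)|\,dx\le C\Big(\int w(x)\,\Gamma(x,x+u)\,dx\Big)^\theta. \tag{16}$$

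Let $B$ be a ball containing the $1$-neighborhood of $U$. For $|v|\le1$ and $n\ge0$, write $x_j=x+j2^{-n}v$ and set

$$a_n=2^{-n}\sum_{j=0}^{2^n-1}\int_B|G(x_{j+1})-G(x_j)|\,dx,\qquad\Gamma_n=2^{-n}\sum_{j=0}^{2^n-1}\int_B\Gamma(x_j,x_{j+1})\,dx.$$

These are the two integrals in (16) for $u=2^{-n}v$ and $w=2^{-n}\sum_j\mathbf 1_{B+ju}$. Hence $a_n\le C\Gamma_n^\theta$. Note also that $w=1$ on $U$.

If $x'$ is the midpoint of $x$ and $x''$, then

$$\Gamma(x,x')+\Gamma(x',x'')=\tfrac12\Gamma(x,x'')+\Big\langle Q(x')-\tfrac{Q(x)+Q(x'')}2,\ 2G(x')-G(x)-G(x'')\Big\rangle.$$

On bounded sets, the first vector in the inner product has length at most $C|x-x''|^s$. Summing this identity and applying Young's inequality, we get for every $\eta>0$

$$\Gamma_{n+1}\le\tfrac14\Gamma_n+C2^{-ns}a_{n+1}\le\tfrac14\Gamma_n+\eta\,\Gamma_{n+1}+C_\eta2^{-n(s+\gamma)}.$$

The numbers $\Gamma_n$ are finite, and $\Gamma_0\le C$. Since $s+\gamma<2$, we can choose $\eta\in(0,1)$ with $\frac1{4(1-\eta)}<2^{-(s+\gamma)}$. Induction gives

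$$\Gamma_n\le C2^{-n(s+\gamma)},\qquad a_n\le C2^{-n\gamma},$$

uniformly in $v$. Writing $u=2^{-n}v$ with $\frac12<|v|\le1$ proves (15).

**Step 2: the image is too small.** If $\alpha=0$, take any cube $U$. If $\alpha>0$, take a closed cube $U$ on which $\nabla Q$ has rank $H$. Such a cube exists: otherwise the constant rank theorem, applied near a point of maximal rank, would contradict injectivity.

Split $U$ into cubes of side $\ell$. Choose one of them, $I$, uniformly at random, and then choose independent uniform points $X_0,\dots,X_3\in I$. Put $Y_j=G(X_j)$. By (15),

$$\mathbb E|Y_1-Y_0|\le C\ell^\gamma,\qquad\mathbb E\,\Gamma(X_0,X_1)\le C\ell^{s+\gamma}.$$

Suppose that $\alpha>0$, and let $J_I$ be the value of $\nabla Q$ at the center of $I$. We have

$$\langle Q(X_2)-Q(X_3),Y_1-Y_0\rangle=\mathcal E(X_3,Y_1)-\mathcal E(X_2,Y_1)+\mathcal E(X_2,Y_0)-\mathcal E(X_3,Y_0).$$

By (14), the expected absolute value of this expression is at most $C\ell^{s+\gamma}$. Also,

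$$Q(X_2)-Q(X_3)=J_I(X_2-X_3)+O(\ell^s).$$

For any fixed vector $\xi$, we have $\mathbb E|\langle X_2-X_3,\xi\rangle|\ge c\ell|\xi|$. Conditioning on $I,X_0,X_1$, we deduce

$$\mathbb E\,|J_I^\top(Y_1-Y_0)|\le C\ell^{\gamma+\alpha}.$$

By Markov's inequality, with probability at least $\frac12$ the difference $Y_1-Y_0$ lies in

$$\Sigma_I=\{y:\ |y|\le C\ell^\gamma,\ \ |J_I^\top y|\le C\ell^{\gamma+\alpha}\}.$$

For $\alpha=0$, the same holds with the second constraint omitted. In both cases $\operatorname{vol}(\Sigma_I)\le C\ell^{\gamma D+\alpha H}$. For $\alpha>0$ this uses that the singular values of $J_I$ are bounded below.

In each cube $I$, fix a value $x_I$ of $X_0$ for which the conditional probability of this event is at least its average over $I$. The set $\Sigma=\bigcup_I(G(x_I)+\Sigma_I)$ then contains the image of at least half of $U$ in Lebesgue measure. Therefore

$$\nu(\Sigma)\ge c,\qquad\operatorname{vol}(\Sigma)\le C\ell^{\gamma D-(1-\alpha)H}\to0\quad\text{as }\ell\to0.$$

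This contradicts the absolute continuity of $\nu$ and proves Part 1.

For $\alpha=0$, this step used only $G_\#\mu=\nu$ and the first estimate in (15). It thus also proves the remark after Corollary 4.5.

**Part 2.** Suppose that $\alpha=1$ and that an OT map $G$ exists. As above, $\nabla Q$ has rank $H$ somewhere. After permuting the coordinates of $\mathbb R^D$, we can choose a closed cube $U$ on which $\nabla Q^\top=(J_1,J_2)$, with $J_1$ an invertible $H\times H$ block.

The function $\Phi=\overline{\psi^*}\circ Q$ is a supremum of functions with uniformly Lipschitz gradients on $U$, so it is semiconvex there. For almost every $x$, the function $\mathcal E(\cdot,G(x))$ is minimal at $x$. Hence $\nabla\Phi=\nabla Q^\top G$ almost everywhere on $U$.

The gradient of a semiconvex function has locally bounded variation. Such a map agrees with a Lipschitz map outside a set of arbitrarily small measure (Ambrosio et al., 2000, Theorem 5.34). Choose a Borel set $E\subset U$ of positive measure on which $\nabla\Phi$ is Lipschitz and $\nabla\Phi=\nabla Q^\top G$.

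Let $G''$ denote the last $m$ coordinates of $G$. On $E$ we have

$$G(x)=\Theta(x,G''(x)),\qquad\Theta(x,\zeta)=\big(J_1(x)^{-1}(\nabla\Phi(x)-J_2(x)\zeta),\ \zeta\big).$$

The graph of $G''$ is a null subset of $\mathbb R^H\times\mathbb R^m=\mathbb R^D$, and $\Theta$ is Lipschitz on bounded subsets of $E\times\mathbb R^m$. Thus $G(E)$ is contained in a Borel set of Lebesgue measure zero. That set has $\nu$-measure at least $\mu(E)>0$, a contradiction. ∎
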